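\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\msa}{\widehat\mu}
\newcommand{\covsa}{\widehat\Sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{^\star}
\newcommand{\Let}{\triangleq}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\st}{s.t.}

\title{Approximating the Cheapest Counterfactual Plan\\ under Distributional Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

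\begin{document}
\maketitle

\begin{abstract}
A counterfactual plan offers a rejected applicant several ways to be accepted by a linear classifier. We seek the plan of least average cost whose members are jointly valid with probability at least $1-\eps$, for every distribution of the future parameters whose mean and covariance lie in a Gelbrich ball. Costs are norms, and each counterfactual has its own convex cone of actions. We show that this problem is NP-hard to approximate within any constant factor. The picture changes if the guarantee must also cover one \emph{anchor} direction per counterfactual, along which extra effort is promised to help. When the anchors are the steepest actions of the nominal classifier, one semidefinite program returns a plan that meets the validity target exactly and costs at most $4/3+O(\eps)$ times the anchored optimum, whatever the dimension and the size of the plan. Every factor below $4/3$ is NP-hard, even with two actions per counterfactual. For less steep anchors we obtain upper and lower bounds that again meet as $\eps\to0$. Finally, with one action per counterfactual the anchored problem is convex at every risk level, because the square root of the worst-case validity is concave in the step lengths wherever it is positive.
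\end{abstract}

\section{Introduction}

A person who is refused a loan or a place at a university by a classifier may ask what would change the decision. A counterfactual explanation, or recourse, answers with a nearby input that the classifier accepts \citep{wachter,ustun}. Since the preferences of the applicant are unknown, it is common to offer a \emph{plan} of several different counterfactuals \citep{russell,mothilal}. The classifier may be retrained before the applicant returns, so the plan should be valid for the future model. It should also be cheap to follow.

For one counterfactual, this trade-off has been studied under many models of change. \citet{upadhyay} protect against bounded parameter shifts, \citet{dirrac} against ambiguous distributions of the parameters, and \citet{turbal} and \citet{jabbari} against sets of competing models. For a whole plan, \citet{bui} compute by semidefinite programming the worst-case probability $L\opt$ that all its members are valid, given approximate first and second moments of the future parameters. Their program is bilinear once the plan becomes a variable. They therefore construct plans by trading the average cost against a proxy for $L\opt$, and correct them by heuristics. This leaves open whether a plan with a prescribed value of $L\opt$ can be found at nearly the least cost.

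The requirement $L\opt\ge1-\eps$ is a distributionally robust joint chance constraint in which the uncertainty multiplies the decisions. Building on \citet{chen}, \citet{zymler} write such constraints, for known mean and covariance, as bilinear matrix inequalities and optimize them by alternating minimization, which need not reach a global optimum. Exact convex reformulations are available for other ambiguity sets or under special structure \citep{hanasusanto,xieahmed,shen}. One can also divide the risk among the individual constraints \citep{xiebonferroni}, but this is ill suited to plans. If the parameters have mean $\msa$ and covariance $\covsa$, every counterfactual fails with worst-case probability at least $1/(1+\msa^\top\covsa^{-1}\msa)$ \citep{marshall}, so no division is feasible once the plan is large. We know of no earlier efficient method for plans that keeps the risk level and has a constant-factor guarantee on the cost.

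\textbf{Contributions.} We consider linear classifiers, norm costs, conic action sets and an input whose nominal score is not positive. We distinguish the plain problem from an \emph{anchored} problem, in which the joint guarantee also covers one prescribed improving direction per counterfactual. We prove
\begin{enumerate}[leftmargin=5mm]
\item an approximation guarantee for the anchored problem. If each anchor is within a factor $\eta\ge1$ of the steepest nominal action, one semidefinite program meets the validity target and attains the cost ratio $R\big(\eta\frac{1+\eps}{1-\eps}\big)$, where
\[
R(r)\Let\frac{(1+\sqrt r)^2}{1+2\sqrt r},\qquad R(1)=\frac43 .
\]
\item a lower bound given by the same function. For every $\eta\ge1$ and every fixed rational $\eps\in(0,1)$, any ratio below $R(\eta)$ is NP-hard, so the guarantee above is optimal as $\eps\to0$. For the plain problem, every constant ratio is NP-hard. Both statements hold with at most two actions per counterfactual.
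\item convexity of the anchored problem when each counterfactual has one action. This holds for all risk levels and all Gelbrich radii, and it follows from a concavity inequality for $\sqrt{L\opt}$.
\end{enumerate}
Section~\ref{sec:cert} prepares a certificate of validity, and Sections~\ref{sec:sdp}, \ref{sec:hard} and~\ref{sec:convex} present the three results. The proofs are collected in the appendix.

\textbf{General setup.} The future classifier gives an input $x\in\R^d$ the score $\tilde\theta^\top x$, where a constant feature may account for the bias. Fix a nominal mean $\msa$, a nominal covariance $\covsa\succ0$ and a radius $\rho\ge0$. Following \citet{bui}, let $\B$ be the set of distributions of $\tilde\theta$ whose mean and covariance belong to the Gelbrich ball
\[
\mathcal U\Let\Big\{(\mu,\Sigma):\Sigma\succeq0,\ \|\mu-\msa\|_2^2+\Tr\big[\Sigma+\covsa-2(\covsa^{1/2}\Sigma\covsa^{1/2})^{1/2}\big]\le\rho^2\Big\}.
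\]
Their validity bound for a finite set $X\subset\R^d$ is
\[
L\opt(X)\Let\inf_{\QQ\in\B}\QQ\big(\tilde\theta^\top x>0\ \ \forall x\in X\big).
\]
The applicant has covariates $x_0$ with $\msa^\top x_0\le0$. The $j$-th counterfactual must lie in $x_0+D_j$ for a closed convex cone $D_j$, and it costs $\|x_j-x_0\|$ for a given norm. Diversity is imposed through the cones, for instance by letting different counterfactuals change different features. For a risk level $\eps\in(0,1)$, the plain problem is
\begin{equation}\label{eq:plain}
\inf\Big\{\frac1J\sum_{j=1}^J\|x_j-x_0\|\ :\ x_j-x_0\in D_j\ \ \forall j,\quad L\opt(\{x_j\})\ge1-\eps\Big\}.
\end{equation}

\begin{definition}[Anchor]\label{def:anchor}
Let $\eta\ge1$. An $\eta$-anchor for $D_j$ is a vector $u_j\in D_j$ such that $\|u_j\|=1$, $\msa^\top u_j>0$, and $\msa^\top z\le\eta\,(\msa^\top u_j)\|z\|$ for all $z\in D_j$.
\end{definition}

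A $1$-anchor is an action with the largest nominal gain per unit of cost. It exists as soon as some action in $D_j$ raises the nominal score. Given anchors $\{u_j\}$, the anchored problem is
\begin{equation}\label{eq:anch}
\inf\Big\{\frac1J\sum_{j=1}^J\|x_j-x_0\|\ :\ x_j-x_0\in D_j\ \ \forall j,\quad L\opt(\{x_j\}\cup\{u_j\})\ge1-\eps\Big\}.
\end{equation}
On the event certified in \eqref{eq:anch}, all the points $x_j+su_j$ with $s\ge0$ are accepted. This is the promise made by advice such as ``raise your income to \emph{at least} this level''.

\textbf{Notations.} We write $[J]=\{1,\dots,J\}$, $\Sym^d$ for the symmetric $d\times d$ matrices, and $\e_i$ for a standard basis vector. For $Q\succeq0$, we set $\|h\|_Q=(h^\top Qh)^{1/2}$.

\section{Validity Certificates of Counterfactual Plans}\label{sec:cert}

Generalized Chebyshev bounds are certified by quadratic functions \citep{isii,vandenberghe}. Geometrically, a certificate is a possibly unbounded ellipsoid $\{\theta:\|\theta-c\|_Q<1\}$ of parameters that all accept the plan. By Markov's inequality, $\tilde\theta$ falls outside it with probability at most
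\[
F(Q,c)\Let\max_{(\mu,\Sigma)\in\mathcal U}\ \Tr[Q\Sigma]+\|\mu-c\|_Q^2 .
\]
The first part of the next result is this classical duality, adapted to $\mathcal U$. The second part adds that the center can be placed close to $\msa$.

\begin{proposition}[Nearly centered certificate]\label{prop:cert}
Let $X$ be finite and $\eps\in(0,1)$. Then $L\opt(X)\ge1-\eps$ if and only if there are $Q\succeq0$ and $c\in\R^d$ such that
\begin{equation}\label{eq:cert}
F(Q,c)\le\eps,\qquad\text{and}\qquad\|\theta-c\|_Q<1\ \Longrightarrow\ \theta^\top x>0\quad\forall x\in X.
\end{equation}
In that case $(Q,c)$ can be chosen so that, for each $x\in X$, the vector $y=x/(c^\top x)$ satisfies
\begin{equation}\label{eq:y}
Q\succeq yy^\top\qquad\text{and}\qquad1-\eps\le\msa^\top y\le1+\eps .
\end{equation}
\end{proposition}

\textbf{Lifted form.} For $N\in\Sym^{d+1}$, let $f_N(\theta)=(\theta,1)^\top N(\theta,1)$, and define
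\[
S(N)\Let\sup_{\QQ\in\B}\EE_\QQ[f_N(\tilde\theta)],\qquad
\mathcal Y(N)\Let\big\{y\in\R^d:N\succeq(y,-1)(y,-1)^\top\big\}.
\]
By a Schur complement, $y\in\mathcal Y(N)$ is a linear matrix inequality in $(y,N)$. The constraint $S(N)\le\eps$ is linear if $\rho=0$. If $\rho>0$, it is semidefinite representable: denoting the blocks of $N$ by $N_{11}\in\Sym^d$, $N_{12}\in\R^d$ and $N_{22}\in\R$, the support function formula of \citet{kuhn} reads
\[
S(N)=\left\{\begin{array}{cl}
\min&N_{22}+\gamma\big(\rho^2-\|\msa\|_2^2-\Tr[\covsa]\big)+\Tr[Y]\\[.5ex]
\st&\gamma\ge0,\quad Y\in\Sym^{d+1},\quad G=\big[\gamma\covsa^{1/2},\ N_{12}+\gamma\msa\big],\quad
\begin{bmatrix}\gamma I-N_{11}&G\\G^\top&Y\end{bmatrix}\succeq0 .
\end{array}\right.
\]

\section{Counterfactual Plan Construction with a Cost Guarantee}\label{sec:sdp}

Validity does not change when a counterfactual is multiplied by a positive scalar. We can thus substitute $t_jx_j=t_jx_0+z_j$, as in \citet{charnes} and in the Mahalanobis correction of \citet{bui}. The validity constraint becomes convex, but the objective becomes a nonconvex sum of ratios $w_j/t_j$, where $w_j=\|z_j\|$.

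\textbf{Geometric intuition.} For any $\kappa>0$, the ratio $w/t$ is at most the convex function $(w+\kappa)^2/(4\kappa t)$, and the two are close when $w$ is comparable to $\kappa$. By \eqref{eq:y}, $w$ is never very small. It can be very large, which happens when a plan relies on an action that is reliable but inefficient. In that case we mix the scaled counterfactual with the scaled anchor. The mixture has the same certificate, and it brings $w$ back to the scale of $\kappa$ at a bounded increase in cost.

\textbf{The program.} Let $r=\eta(1+\eps)/(1-\eps)$ and $\kappa_j=(1+2\sqrt r)(1-\eps)/(\eta\,\msa^\top u_j)$. Consider
\begin{equation}\label{eq:sdp}
\begin{array}{cll}
\inf&\frac1J\sum_{j\in[J]}\psi_j\\[.5ex]
\st&N\in\Sym^{d+1},\quad S(N)\le\eps\\
&z_j\in D_j,\quad t_j,\tau_j,w_j,\psi_j\ge0&\forall j\in[J]\\
&t_jx_0+z_j\in\mathcal Y(N),\quad\tau_ju_j\in\mathcal Y(N)&\forall j\in[J]\\
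&\|z_j\|\le w_j,\quad(w_j+\kappa_j)^2\le4\kappa_jt_j\psi_j&\forall j\in[J].
\end{array}
\end{equation}
This problem is convex. It is a semidefinite program of polynomial size when the cones and the norm have such representations, as do polyhedral cones and the $\ell_1$, $\ell_2$ and Mahalanobis norms.

\begin{theorem}[Cost guarantee]\label{thm:approx}
Let $\covsa\succ0$, $\rho\ge0$, $\eps\in(0,1)$ and $\msa^\top x_0\le0$, and let each $u_j$ be an $\eta$-anchor for $D_j$.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item At any feasible point of \eqref{eq:sdp} we have $t_j>0$, and the plan $x_j=x_0+z_j/t_j$ is feasible in \eqref{eq:anch}, with $\|x_j-x_0\|\le\psi_j$ for all $j$.
\item For any plan $\{x_j\}$ feasible in \eqref{eq:anch}, problem \eqref{eq:sdp} has a feasible point with $\psi_j\le R(r)\|x_j-x_0\|$ for all $j$.
\end{enumerate}
Hence \eqref{eq:sdp} is feasible exactly when \eqref{eq:anch} is, and it approximates \eqref{eq:anch} within the factor $R(r)$.
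\end{theorem}

The factor does not depend on $d$, $J$, $\rho$ or $\covsa$. For $\eta=1$ it is at most $\frac43+\frac{2\eps}{3(1-\eps)}$, and it is below $1.36$ at $\eps=0.05$. As the comparison holds for all $j$ at once, the average can be replaced by any monotone norm of the cost vector. The proof also allows each $j$ its own norm and its own input with nonpositive nominal score, so one guarantee can cover many applicants.

When the anchors are themselves reliable, we can compare with the plain problem as well.

\begin{corollary}[Reliable anchors]\label{cor:plain}
In the setting of Theorem~\ref{thm:approx}, suppose that $L\opt(\{u_j\})\ge1-\eps_0$ with $\eps_0<\eps$. Then the plans obtained from \eqref{eq:sdp} are feasible in \eqref{eq:plain}, and the value of \eqref{eq:sdp} is at most $R(r)$ times the value of \eqref{eq:plain} at risk level $\eps-\eps_0$.
\end{corollary}

\section{Hardness of Counterfactual Plan Construction}\label{sec:hard}

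The function $R$ came from one particular convex bound on a ratio. The next result shows that it is nevertheless a property of the problem, and that the anchors cannot be dispensed with. Here $d$ and $J$ are part of the input.

\begin{theorem}[Hardness]\label{thm:hard}
Fix a rational $\eps\in(0,1)$.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item For every $\eta\ge1$ and $\delta>0$, it is NP-hard to approximate the value of \eqref{eq:anch} with $\eta$-anchors within the factor $R(\eta)-\delta$.
\item It is NP-hard to approximate the value of \eqref{eq:plain} within any constant factor.
\end{enumerate}
Both statements hold for feasible instances with $\rho=0$, $\covsa\succ0$, $\msa^\top x_0<0$ and the $\ell_1$ cost, in which each counterfactual may only increase one or two specified features.
\end{theorem}

We reduce from the following problem.

\begin{theorem}[\citealp{guruswami}]\label{thm:GL}
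Fix integers $q,k\ge2$ and $\delta_0>0$. Given a $qk$-uniform hypergraph on $n$ vertices, it is NP-hard to distinguish between the following cases.
\begin{itemize}[leftmargin=12mm]
\item[(Yes)] Some $k$-coloring gives every hyperedge at least $q-1$ vertices of each color.
\item[(No)] Every set of more than $\delta_0n$ vertices contains a hyperedge.
\end{itemize}
\end{theorem}

\textbf{Idea of the reduction.} The applicant has score $-1$, and each vertex $i$ receives a counterfactual with two actions. One raises a stable feature of weight $1$. The other raises a volatile feature, whose weight is certified to be at least some level $\pi_i$. The counterfactual then costs $1/\max\{1,\pi_i\}$. Further counterfactuals, of negligible cost, use up the risk in such a way that the average level on each hyperedge is at most about $1$. The anchors allow levels as low as $1-\eta$.

In the No case almost every level is at most about $1$, and the average cost is about $1$. In the Yes case, the coloring lets us give the level $1-\eta$ to a fraction $1/(1+\sqrt\eta)$ of the vertices and the level $1+\sqrt\eta$ to the others. The average cost is then $1/R(\eta)$.

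\section{Convexity of Single-Action Plans}\label{sec:convex}

Theorem~\ref{thm:hard} uses a choice between two actions. Suppose now that each counterfactual has one action, so that $D_j=\R_+u_j$ and only the step lengths $s_j$ in $x_j=x_0+s_ju_j$ remain to be chosen. An example is a plan that lists, for each of $J$ features, how far that feature alone must be raised. We state the result for arbitrary base points, so that it also applies to correcting a given plan along given directions.

\begin{theorem}[Concavity of the validity bound]\label{thm:concave}
Let $\covsa\succ0$ and $\rho\ge0$. For any vectors $p_j,u_j\in\R^d$, $j\in[J]$, define
\[
\ell(s)\Let L\opt\big(\{p_j+s_ju_j\}\cup\{u_j\}\big),\qquad s\in\R^J .
\]
Then the set $\{s:\ell(s)>0\}$ is convex, and $\sqrt\ell$ is concave on it.
\end{theorem}

Here each decision $s_j$ has the random coefficient $\tilde\theta^\top u_j$, and no assumption is made on the correlations. The classical log-concavity results for chance constraints \citep{prekopa} do not cover such events. Indeed, for a standard Gaussian vector in the plane, the event $\{\tilde\theta_2>0,\ \tilde\theta_1+s\tilde\theta_2>0\}$ has probability $\frac14+\frac{1}{2\pi}\arctan s$, which is not log-concave in $s$.

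\textbf{Idea of the proof.} We represent an ellipsoid by a quadratic form $W$ with one positive and $d$ negative eigenvalues, and we join two certificates by the curve $W_t=W_0(W_0^{-1}W_1)^t$. For positive definite matrices this is the familiar weighted geometric mean \citep{bhatia}. In our indefinite setting, the validity certified along the curve is a product of two factors that lie above their chords. At the same time, the step length required along any anchor is convex in $t$.

\begin{corollary}[Globally optimal single-action plans]\label{cor:convex}
If $D_j=\R_+u_j$ for all $j$, then \eqref{eq:anch} minimizes a linear function of $s$ over a convex set. Suppose that we are given a rational $\bar s\ge0$ and $\beta>0$ with $\sqrt{\ell(\bar s)}\ge\sqrt{1-\eps}+\beta$, where $p_j=x_0$. Then a feasible plan whose cost is within $\delta$ of the optimum can be found from approximate evaluations of $L\opt$. The number of evaluations, their precision in bits and the remaining work are polynomial in $J$ and in the encoding lengths of $\bar s$, $\eps$, $\beta$ and $\delta$.
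\end{corollary}

Each evaluation amounts to solving the semidefinite program of \citet[Theorem~2.2]{bui}.

\section{Conclusion}

We studied the least average cost of a plan with a prescribed worst-case validity. With anchors, the problem is convex for one action per counterfactual. For general action cones, its best efficient approximation ratio lies between $R(\eta)$ and $R(\eta\frac{1+\eps}{1-\eps})$ unless $\mathrm P=\mathrm{NP}$. Without anchors, every constant ratio is NP-hard. We have not closed the gap between the two ratios at a fixed $\eps$. Our results also do not treat determinantal diversity rewards, bounded action sets or nonlinear classifiers.

\appendix
\section{Proofs}

Throughout, $\mathcal V$ denotes the set of moment matrices
\[
\Omega=\begin{bmatrix}\Sigma+\mu\mu^\top&\mu\\\mu^\top&1\end{bmatrix},\qquad(\mu,\Sigma)\in\mathcal U .
\]
It is convex and compact \citep{kuhn}, and it contains the nominal matrix $\widehat\Omega\succ0$. We have $S(N)=\max_{\Omega\in\mathcal V}\Tr[N\Omega]$.

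\subsection{Proofs of Section~\ref{sec:cert}}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
If \eqref{eq:cert} holds, then $L\opt(X)\ge1-\eps$ by Markov's inequality. Suppose conversely that $L\opt(X)\ge1-\eps$.

\emph{Step 1: a certificate exists.} Let $\mathcal F=\{\theta:\theta^\top x\le0\text{ for some }x\in X\}$. Let $\mathcal N$ be the closed convex set of matrices $N\succeq0$ with $f_N\ge1$ on $\mathcal F$, and put $\varphi(\Omega)=\inf_{N\in\mathcal N}\Tr[N\Omega]$. For $\Omega\succ0$, strong duality for the moment problem states that $\varphi(\Omega)$ is the supremum of $\QQ(\mathcal F)$ over distributions with moment matrix $\Omega$ \citep{isii,vandenberghe}. Thus $\varphi\le\eps$ on the positive definite members of $\mathcal V$. For any $\Omega\in\mathcal V$ and $\lambda\in(0,1)$,
\[
(1-\lambda)\varphi(\Omega)\le\varphi\big((1-\lambda)\Omega+\lambda\widehat\Omega\big)\le\eps ,
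\]
so $\varphi\le\eps$ on all of $\mathcal V$. The minimax theorem of \citet{sion} gives $\inf_{N\in\mathcal N}S(N)\le\eps$. The infimum is attained, because $S$ is continuous and $S(N)\ge\Tr[N\widehat\Omega]$ is coercive on $\mathcal N$.

For a minimizer $N$, the nonnegative quadratic $f_N$ has a minimum value $f_0\in[0,\eps]$ at some point $c$. Write $(f_N(\theta)-f_0)/(1-f_0)=\|\theta-c\|_Q^2$. This function is at least $1$ on $\mathcal F$, and $F(Q,c)\le(\eps-f_0)/(1-f_0)\le\eps$. This proves \eqref{eq:cert}.

\emph{Step 2: we can assume $\|\msa-c\|_Q\le\eps$.} Let $g=\|\msa-c\|_Q$, so that $g^2\le\eps<1$, and suppose that $g>\eps$. Define
\[
h=\frac{g-\eps}{g(1-\eps)}\in(0,1),\qquad\tau=1-hg=\frac{1-g}{1-\eps},\qquad c'=c+h(\msa-c),\qquad Q'=Q/\tau^2 .
\]
By the triangle inequality, $\|\theta-c'\|_{Q'}<1$ implies $\|\theta-c\|_Q<1$. Moreover $(1-h)g=\eps\tau$, so $\|\msa-c'\|_{Q'}=\eps$. For $\mu=\msa+\Delta$, expanding the square gives
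\[
\|\mu-c'\|_Q^2\le\max_\pm\|\msa\pm\Delta-c\|_Q^2-g^2+(1-h)^2g^2 .
\]
The set $\mathcal U$ is invariant under $\Delta\mapsto-\Delta$. Therefore
\[
F(Q',c')\le\frac{\eps-g^2}{\tau^2}+\eps^2=\eps-\frac{(1-\eps)(g-\eps)^2}{(1-g)^2}\le\eps ,
\]
and we may replace $(Q,c)$ by $(Q',c')$.

\emph{Step 3: proof of \eqref{eq:y}.} Taking $\theta=c$ in \eqref{eq:cert} gives $c^\top x>0$, so $y$ is well defined and $c^\top y=1$. If $y^\top z\ne0$, the point $\theta=c-z/(y^\top z)$ satisfies $\theta^\top x=0$, and hence $\|z\|_Q\ge|y^\top z|$. Thus $Q\succeq yy^\top$. Finally, $|\msa^\top y-1|=|y^\top(\msa-c)|\le\|\msa-c\|_Q\le\eps$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:sdp}}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
(i) Since $\kappa_j>0$, the last constraint forces $t_j>0$. Then $x_j-x_0\in D_j$ and
\[
\|x_j-x_0\|\le\frac{w_j}{t_j}\le\frac{(w_j+\kappa_j)^2}{4\kappa_jt_j}\le\psi_j .
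\]
The constraints involving $\mathcal Y(N)$ say that $f_N(\theta)\ge(t_j\theta^\top x_j-1)^2$ and $f_N(\theta)\ge(\tau_j\theta^\top u_j-1)^2$ for all $\theta$. So $f_N$ is nonnegative, and it is at least $1$ whenever some $x_j$ or $u_j$ has a nonpositive score. Under any $\QQ\in\B$, this event has probability at most $S(N)\le\eps$.

(ii) Take $(Q,c)$ from Proposition~\ref{prop:cert} for $X=\{x_j\}\cup\{u_j\}$, and set $N=[I,-c]^\top Q\,[I,-c]$. Then $S(N)=F(Q,c)\le\eps$. By \eqref{eq:y}, the convex set $\mathcal Y(N)$ contains $x/(c^\top x)$ for all $x\in X$. With $N$ fixed, the remaining variables can be chosen separately for each $j$. Write $R=R(r)$, $\kappa=\kappa_j$, $m=1+2\sqrt r$, and
\[
t=\frac1{c^\top x_j},\qquad z=t(x_j-x_0),\qquad w=\|z\|,\qquad\tau_j=\frac1{c^\top u_j}.
\]
The cost of $x_j$ is $w/t$. We shall use that $R=(1+m)^2/(4m)=1+r/m\le m$. By \eqref{eq:y}, the assumption $\msa^\top x_0\le0$ and Definition~\ref{def:anchor},
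\[
1-\eps\le t\,\msa^\top x_j\le\msa^\top z\le\eta(\msa^\top u_j)w\qquad\text{and}\qquad\tau_j\,\msa^\top u_j\le1+\eps .
\]
In terms of $\kappa$, these bounds read $w\ge\kappa/m$ and $\tau_j\le r\kappa/m=(R-1)\kappa$.

For $\lambda\in(0,1]$, set
\[
t_j=\lambda t,\qquad z_j=\lambda z+(1-\lambda)\tau_ju_j,\qquad w_j=\lambda w+(1-\lambda)\tau_j,\qquad\psi_j=\frac{(w_j+\kappa)^2}{4\kappa t_j}.
\]
Then $z_j\in D_j$, $\|z_j\|\le w_j$, and $t_jx_0+z_j=\lambda tx_j+(1-\lambda)\tau_ju_j\in\mathcal Y(N)$. All the constraints of \eqref{eq:sdp} with index $j$ hold, and it remains to choose $\lambda$.

If $w\le m\kappa$, take $\lambda=1$. Since $w/\kappa\in[1/m,m]$,
\[
\frac{\psi_j}{w/t}=\frac14\Big(2+\frac w\kappa+\frac\kappa w\Big)\le\frac{(1+m)^2}{4m}=R .
\]
If $w>m\kappa$, take $\lambda=R\kappa/w<1$. Then $w_j+\kappa\le R\kappa+(R-1)\kappa+\kappa=2R\kappa$, and so $\psi_j\le R^2\kappa/(\lambda t)=Rw/t$.
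\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plain}]
A plan feasible in \eqref{eq:anch} is feasible in \eqref{eq:plain}. By the union bound, a plan feasible in \eqref{eq:plain} at level $\eps-\eps_0$ is feasible in \eqref{eq:anch} at level $\eps$. Now apply Theorem~\ref{thm:approx}.
\end{proof}

\subsection{Proofs of Section~\ref{sec:hard}}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix a rational $a\ge1$, and write $1+a=k/k_0$ with positive integers $k$ and $k_0$. Fix also $q\ge2$ and $\delta_0>0$, and let
\[
K=qk,\qquad B=K+ak,\qquad\pi\opt=(B+2)/K>1 .
\]
Take a $K$-uniform hypergraph on $[n]$ as in Theorem~\ref{thm:GL}. We may assume that it has a hyperedge and that $n$ is large. Asymptotic notation refers to $n\to\infty$, with $\eps,a,k,q,\delta_0$ fixed.

\emph{Step 1: the instance.} Let $P$ be the least power of $4$ with $P\ge n^{10}$, and set
\[
M=P+K,\qquad\gamma=n^{-4},\qquad\zeta=\frac{\gamma}{nM},\qquad v=\frac{\eps}{M+2\gamma(B+1)} .
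\]
Note that $M\zeta$, $\gamma^2n^2$ and $\sqrt v$ are all $o(\gamma)$.

For each hyperedge $A$, the set $[M]\setminus A$ has $P$ elements. The Sylvester--Hadamard matrix gives an orthonormal basis of $\R^{[M]\setminus A}\subset\R^M$ whose entries on $[M]\setminus A$ are $\pm P^{-1/2}$. Let $\mathcal H_A$ consist of these $P$ vectors and their negatives. A \emph{guard} is a pair $g=(A,h)$ with $h\in\mathcal H_A$. Let $G$ be the number of guards.

There are $d=2+n+G$ features, indexed by $0$, $*$, the vertices and the guards. Define an affine map $\theta(\xi)=\msa+C\xi$ from $\R^M$ to $\R^d$ by
\[
\theta_0(\xi)=-1,\qquad\theta_*(\xi)=1,\qquad\theta_i(\xi)=\frac{1-\xi_i}{\gamma},\qquad\theta_{(A,h)}(\xi)=\frac G\zeta\big(1+2\zeta-h^\top\xi\big).
\]
This specifies $\msa$ and $C$. Let $\rho=0$, $x_0=\e_0$, and
\[
\covsa=vCC^\top+\nu I,\qquad\nu=v\gamma^3\zeta^2/(nd).
\]
There is one counterfactual for each vertex $i$ and one for each guard $g$, with
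\[
D_i=\R_+\e_i+\R_+\e_*,\qquad u_i=\frac{\e_i+(a^2-1)\e_*}{a^2},\qquad D_g=\R_+\e_g,\qquad u_g=\e_g .
\]
These are $a^2$-anchors for the $\ell_1$ norm, because $\msa^\top z\le\|z\|_1/\gamma$ on $D_i$ and $\msa^\top u_i\ge1/(\gamma a^2)$. The data are rational and computable in polynomial time. We compare total costs, since the factor $1/J$ does not affect ratios.

\emph{Step 2: a family of valid plans.} Let $V\subseteq[n]$. Put $\pi_i=1-a^2$ for $i\in V$ and $\pi_i=1+a$ for $i\in[n]\setminus V$, and suppose that
\begin{equation}\label{eq:levels}
\sum_{i\in A}\pi_i\le B\qquad\text{for every hyperedge }A .
\end{equation}
We claim that the plan
\begin{equation}\label{eq:yesplan}
x_i=x_0+(1+\gamma)\e_*\ \ (i\in V),\qquad x_i=x_0+\frac{\e_i}{1+a}\ \ (i\notin V),\qquad x_g=x_0+\frac{\e_g}G
\end{equation}
is feasible in \eqref{eq:anch}. Let $X$ consist of this plan and the anchors.

Put $\pi_l=0$ for $n<l<M$ and $\pi_M=B-\sum_{i\le n}\pi_i$. Then $\sum_l\pi_l=B$ and $\sum_l\pi_l^2=O(n^2)$. Consider the ellipsoid
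\[
\mathcal E=\Big\{\xi\in\R^M:\sum_l\frac{\xi_l^2}{(1-\gamma\pi_l)^2}\le1\Big\}.
\]
On $\mathcal E$ we have $\theta_i(\xi)\ge\pi_i\ge1-a^2$, so $x_i$ and $u_i$ have nonnegative scores. By \eqref{eq:levels}, $\sum_{l\notin A}\pi_l\ge0$. Hence, for $h\in\mathcal H_A$,
\[
\max_{\xi\in\mathcal E}(h^\top\xi)^2=\frac1P\sum_{l\notin A}(1-\gamma\pi_l)^2\le1+O\Big(\frac{\gamma}{n^2P}\Big)\le1+\zeta .
\]
The score of $x_g$ is $(1+\zeta-h^\top\xi)/\zeta$, so $x_g$ and $u_g$ also have nonnegative scores on $\mathcal E$. Every $x\in X$ has score at least $\gamma$ at $\xi=0$. As the score is affine in $\xi$, it is at least $\zeta\gamma$ on $(1-\zeta)\mathcal E$. Also, $\|x\|_2\le2$ for all $x\in X$.

Let $\tilde\theta$ have mean $\msa$ and covariance $\covsa=TT^\top$, where $T=[\sqrt v\,C,\sqrt\nu\,I]$. Let $T^+$ be the pseudoinverse and let $\tilde\omega$ be an independent standard Gaussian vector. The vector $T^+(\tilde\theta-\msa)+(I-T^+T)\tilde\omega$ has mean zero and identity covariance, and $T$ maps it to $\tilde\theta-\msa$. We can therefore write $\tilde\theta=\theta(\tilde\xi)+\tilde\xi'$, where $\tilde\xi$ and $\tilde\xi'$ have mean zero and covariances $vI$ and $\nu I$. All members of $X$ have positive scores if $\tilde\xi\in(1-\zeta)\mathcal E$ and $\|\tilde\xi'\|_2<\zeta\gamma/2$. By Markov's inequality,
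\[
1-L\opt(X)\le\frac{v}{(1-\zeta)^2}\sum_l\frac1{(1-\gamma\pi_l)^2}+\frac{4d\nu}{\zeta^2\gamma^2}
=v\big(M+2\gamma B+o(\gamma)\big)\le\eps-v\gamma .
\]
This proves the claim. The choice $V=[n]$ satisfies \eqref{eq:levels}, so the instance is always feasible.

\emph{Step 3: the Yes case.} Let $V$ be the union of the $k_0$ smallest color classes, so that $|V|\le n/(1+a)$. Each hyperedge has at least $k_0(q-1)$ vertices in $V$, and thus
\[
\sum_{i\in A}\pi_i\le K(1+a)-k_0(q-1)\,a(1+a)=K+ak=B .
\]
The plan \eqref{eq:yesplan} is therefore feasible in both \eqref{eq:anch} and \eqref{eq:plain}. Its total cost is
\begin{equation}\label{eq:yes}
(1+\gamma)|V|+\frac{n-|V|}{1+a}+1\le n\,\frac{1+2a}{(1+a)^2}+2=\frac n{R(a^2)}+2 .
\end{equation}

\emph{Step 4: the No case.} Consider any plan with $x_j-x_0\in D_j$ for all $j$. Suppose that $\|x_i-x_0\|_1\le1/\pi\opt$ for all vertices $i$ of some hyperedge $A$. We show that the plan is infeasible even in \eqref{eq:plain}. Let $b=1-\gamma\pi\opt$ and $\lambda=v/(b(b+\sqrt v))$. In $\R^M$, place
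\begin{itemize}[leftmargin=6mm]
\item mass $v/(2(1+2\zeta)^2)$ at $(1+2\zeta)h$, for each $h\in\mathcal H_A$;
\item mass $\lambda$ at $b\,\e_i$ and mass $\lambda b/\sqrt v$ at $-\sqrt v\,\e_i$, for each $i\in A$.
\end{itemize}
This measure has first moment $0$ and second moment matrix $vI$. Its total mass is at most $vP+O(\sqrt v)\le\eps+o(1)$, so it equals $1-p_0$ for some $p_0>0$. Let $\QQ$ be its image under $\theta(\cdot)$, plus $p_0$ times the Gaussian distribution with mean $\msa$ and covariance $(\nu/p_0)I$. Then $\QQ$ is a probability distribution with mean $\msa$ and covariance $\covsa$.

At $\xi=(1+2\zeta)h$ we have $\theta_{(A,h)}(\xi)=0$, so the counterfactual of the guard $(A,h)$ has score $-1$. At $\xi=b\,\e_i$ we have $\theta_i(\xi)=\pi\opt>\theta_*(\xi)$, so $x_i$ has score at most $-1+\pi\opt\|x_i-x_0\|_1\le0$. Using $\lambda\ge v(b+\sqrt v)^{-2}\ge v(1+2\gamma\pi\opt-2\sqrt v)$, we obtain
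\[
1-L\opt(\{x_j\})\ge\frac{vP}{(1+2\zeta)^2}+K\lambda\ge v\big(M+2\gamma(B+2)-o(\gamma)\big)\ge\eps+v\gamma .
\]
Consequently, in a plan feasible in \eqref{eq:plain} or \eqref{eq:anch}, the vertices of cost at most $1/\pi\opt$ contain no hyperedge. In the No case there are at most $\delta_0n$ such vertices, and the total cost is at least
\begin{equation}\label{eq:no}
(1-\delta_0)\,n/\pi\opt .
\end{equation}

\emph{Step 5: the gap.} We have $\pi\opt=1+(ak+2)/(qk)$. By taking $q$ large, $\delta_0$ small and then $n$ large, we make the ratio of \eqref{eq:no} to the bound \eqref{eq:yes} arbitrarily close to $R(a^2)$. For (i), choose a rational $a\in[1,\sqrt\eta]$ with $R(a^2)>R(\eta)-\delta$, and note that an $a^2$-anchor is an $\eta$-anchor. For (ii), use that $R(a^2)\to\infty$ as $a\to\infty$.
\end{proof}

Steps 2 and 4 leave an inverse polynomial margin $v\gamma$ on both sides of the validity constraint. The hardness is thus unaffected by the exponentially small tolerances with which semidefinite programs are solved.

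\subsection{Proofs of Section~\ref{sec:convex}}

In this subsection, an ellipsoid is a set $E=\{\theta:\|\theta-c\|_Q\le1\}$ with $Q\succ0$, and we write $\val(E)=1-F(Q,c)$. By Markov's inequality, $\QQ(E)\ge\val(E)$ for all $\QQ\in\B$. Theorem~\ref{thm:concave} rests on the following lemma.

\begin{lemma}[Interpolation of ellipsoids]\label{lem:interp}
Let $E_0,E_1$ be ellipsoids with $\val(E_0),\val(E_1)>0$. After an arbitrarily small perturbation of $E_1$, they can be joined by ellipsoids $E_t$, $t\in[0,1]$, with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item $\val(E_t)\ge\big((1-t)\sqrt{\val(E_0)}+t\sqrt{\val(E_1)}\big)^2$.
\item If $\theta^\top u>0$ on $E_0\cup E_1$, then $\theta^\top u>0$ on every $E_t$, and for every $p\in\R^d$ the function $\sigma(t)=\max_{\theta\in E_t}(-\theta^\top p/\theta^\top u)$ is convex.
\end{enumerate}
\end{lemma}

\begin{proof}
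For $W\in\Sym^{d+1}$, write $W(f,f')=f^\top Wf'$ and $W(f)=W(f,f)$. Let $\e=\e_{d+1}$, and identify $x\in\R^d$ with $(x,0)$. Call $W$ \emph{admissible} if it has one positive and $d$ negative eigenvalues and $W(\e)>0$. By completing the square, the admissible matrices are exactly those of the form
\begin{equation}\label{eq:W}
W\big((x,b)\big)=W(\e)\big[(c^\top x+b)^2-x^\top Q^{-1}x\big],\qquad W(\e)>0,\quad Q\succ0 .
\end{equation}
Up to a positive scalar, they thus correspond to ellipsoids $E$. Inverting \eqref{eq:W} gives $W(\e)\,W^{-1}((\theta,1))=1-\|\theta-c\|_Q^2$, and hence
\begin{equation}\label{eq:val}
\val(E)=W(\e)\cdot\min_{\Omega\in\mathcal V}\Tr[W^{-1}\Omega].
\end{equation}
The range of $\theta^\top x$ on $E$ is the interval with endpoints $c^\top x\pm\|x\|_{Q^{-1}}$. So $W(x)>0$ if and only if this interval excludes $0$, and $W(x)=0$ if and only if $0$ is one of its endpoints. If $\val(E)>0$, then $\|\msa-c\|_Q<1$. In that case, \eqref{eq:W} and the Cauchy--Schwarz inequality show that $W$ is negative definite on the hyperplane $H=\{(x,b):\msa^\top x+b=0\}$.

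\emph{Step 1: the curve.} Let $W_0,W_1$ represent $E_0,E_1$, and put $T=W_0^{-1}W_1$. The discriminant of the characteristic polynomial of $T$ is a polynomial in $W_1$. It is not identically zero, as one sees in a basis that diagonalizes $W_0$. After a small perturbation of $W_1$, we may thus assume that $T$ has simple eigenvalues. For $\lambda\ge0$, the form $W_1+\lambda W_0$ is negative definite on $H$ and positive at $\e$, so it is nonsingular. Therefore $T$ has no eigenvalue in $(-\infty,0]$.

Let $Z$ be the principal logarithm of $T$, and define
\[
W_t=W_0\,e^{tZ}=W_0T^t .
\]
The matrices $Z$ and $T^t$ are real polynomials in $T$, and $W_0T^i$ is symmetric for every integer $i\ge0$. So $W_t$ and $W_tZ$ are symmetric, and
\begin{equation}\label{eq:ode}
\dot W_t=W_tZ,\qquad\ddot W_t=Z^\top W_tZ .
\end{equation}
Being continuous in $t$ and nonsingular, $W_t$ has the same signature as $W_0$.

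\emph{Step 2: two matrix inequalities.} Decompose $\R^{d+1}$ into $T$-invariant lines and planes, one for each real eigenvalue and one for each conjugate pair. Eigenvectors $z,z'$ for distinct eigenvalues satisfy $z^\top W_0z'=0$. Hence the blocks are $W_0$-orthogonal, and $W_0$ is nondegenerate on each of them. On a plane with eigenvector $z=z_1+\mathrm iz_2$, the relation $z^\top W_0\bar z=0$ reads $W_0(z_1)+W_0(z_2)=0$, so $W_0$ is indefinite there. As $W_0$ has just one positive eigenvalue, all blocks except one are lines on which $W_0$ is negative. Call the remaining block $\Pi$.

Multiplying $W_1$ by a positive scalar, which does not change $E_1$, we may assume that the eigenvalues of $T$ on $\Pi$ are $e^{\pm\mathrm i\omega}$ with $\omega\in[0,\pi)$. Here $\omega=0$ if $\Pi$ is a line. Let
\[
\alpha_t=\frac{\sin((1-t)\omega)}{\sin\omega}\ge1-t,\qquad\beta_t=\frac{\sin(t\omega)}{\sin\omega}\ge t ,
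\]
with $\alpha_t=1-t$ and $\beta_t=t$ if $\omega=0$. The inequalities follow from the concavity of the sine on $[0,\pi]$. On $\Pi$ we have $T^{\pm t}=\alpha_tI+\beta_tT^{\pm1}$. On any other block, $W_0$ is negative, and $T$ is a scalar $\lambda>0$ with $\lambda^{\pm t}\le\alpha_t+\beta_t\lambda^{\pm1}$. In a basis adapted to the blocks, the matrix of $W_t$ and its inverse are block diagonal, and we conclude that
\begin{equation}\label{eq:loewner}
W_t\succeq\alpha_tW_0+\beta_tW_1,\qquad W_t^{-1}\succeq\alpha_tW_0^{-1}+\beta_tW_1^{-1}.
\end{equation}

\emph{Step 3: proof of (i).} Let $a_t=W_t(\e)$ and $b_t=\min_{\Omega\in\mathcal V}\Tr[W_t^{-1}\Omega]$. Both are positive at $t=0$ and $t=1$. By \eqref{eq:loewner}, $a_t\ge(1-t)a_0+ta_1$ and $b_t\ge(1-t)b_0+tb_1$. In particular $W_t$ is admissible, and it defines an ellipsoid $E_t$. By \eqref{eq:val} and the Cauchy--Schwarz inequality,
\[
\sqrt{\val(E_t)}=\sqrt{a_tb_t}\ge(1-t)\sqrt{a_0b_0}+t\sqrt{a_1b_1}.
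\]

\emph{Step 4: proof of (ii).} We have $W_0(u),W_1(u)>0$, so $W_t(u)>0$ by \eqref{eq:loewner}. Hence $\theta^\top u$ does not vanish on $E_t$. It is positive there, because $\msa\in E_0\cap E_t$.

If $p$ is a multiple of $u$, then $\sigma$ is constant. Otherwise the ratio $-\theta^\top p/\theta^\top u$ is not constant on $E_t$, and its minimum and maximum are two distinct roots of the quadratic $s\mapsto W_t(p+su)$. This quadratic has a positive leading coefficient, and $\sigma(t)$ is its larger root. So $\sigma$ is smooth, and the nonzero vector $x=p+\sigma(t)u$ satisfies
\[
W_t(x)=0,\qquad W_t(x,u)>0 .
\]
Put $y=Zx+2\dot\sigma u$. Differentiating the identity $W_t(x)=0$ once and twice with the help of \eqref{eq:ode}, we get $W_t(x,y)=0$ and
\begin{align*}
0&=W_t(Zx)+4\dot\sigma\,W_t(Zx,u)+2\dot\sigma^2W_t(u)+2\ddot\sigma\,W_t(x,u)\\
&=W_t(y)-2\dot\sigma^2W_t(u)+2\ddot\sigma\,W_t(x,u).
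\end{align*}
If $W_t(y)$ were positive, $x$ and $y$ would span a plane on which $W_t$ is positive semidefinite. This is impossible with $d$ negative eigenvalues in dimension $d+1$. Thus $W_t(y)\le0$, and the last display gives $\ddot\sigma\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
Take $s^0,s^1\in\R^J$ and numbers $0<\ell_i<\ell(s^i)$ for $i=0,1$. Proposition~\ref{prop:cert} gives a certificate $(Q_i,c_i)$ for $s^i$ with $F(Q_i,c_i)<1-\ell_i$. Replace $Q_i$ by $Q_i+\delta I$ with $\delta>0$ small. We obtain a compact ellipsoid $E_i\subset\{\theta:\|\theta-c_i\|_{Q_i}<1\}$ such that $\val(E_i)>\ell_i$, and on which all the scores $\theta^\top u_j$ and $\theta^\top(p_j+s^i_ju_j)$ are positive. These strict inequalities survive the perturbation in Lemma~\ref{lem:interp}.

Let $E_t$ be given by the lemma, and let $\sigma_j$ be the function in its part (ii) for the pair $(p_j,u_j)$. Then $s^i_j>\sigma_j(i)$ for $i=0,1$. By convexity, $s^t=(1-t)s^0+ts^1$ satisfies $s^t_j>\sigma_j(t)$ for all $j$. Hence all the scores $\theta^\top u_j$ and $\theta^\top(p_j+s^t_ju_j)$ are positive on $E_t$, and
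\[
\sqrt{\ell(s^t)}\ge\sqrt{\val(E_t)}\ge(1-t)\sqrt{\ell_0}+t\sqrt{\ell_1}.
\]
Letting $\ell_i\uparrow\ell(s^i)$ proves both assertions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
The objective is $\frac1J\sum_js_j$, and the feasible set $\{s\ge0:\ell(s)\ge1-\eps\}$ is convex by Theorem~\ref{thm:concave}. The function $\ell$ is nondecreasing in each coordinate, because the event that defines it grows with $s$. Let $\mathcal S$ be the closure of the set of feasible points in the box $[0,\|\bar s\|_1+1]^J$. It contains the cube $\bar s+[0,1]^J$ and all feasible points that are cheaper than $\bar s$.

For $s$ in the box, evaluate $\sqrt{\ell(s)}$ to accuracy $\delta'<\frac12\sqrt{1-\eps}$. One possible conclusion is that $s$ is infeasible, so that it is not in the interior of $\mathcal S$. The other is that $\sqrt{\ell(s)}\ge\sqrt{1-\eps}-2\delta'>0$. In that case, by Theorem~\ref{thm:concave}, moving a fraction $\min\{1,2\delta'/\beta\}$ of the way from $s$ to $\bar s$ reaches $\mathcal S$. This gives a weak membership oracle for $\mathcal S$.

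A linear function can be weakly optimized in oracle-polynomial time over a convex body given by such an oracle together with an inscribed and a circumscribed ball \citep[Section~4.3]{gls}. For any $\delta''>0$, we thus find a point within distance $\delta''$ of $\mathcal S$ whose cost exceeds the optimum by at most $\delta''$. Adding $2\delta''$ to each coordinate makes it feasible, by monotonicity. Take $\delta''=\delta/3$.
\end{proof}

\end{document}
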